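# Orienting Causal Edges with Good Incentives: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that rewards people for changing their features may or may not improve the outcome it is meant to predict. Miller, Milli, and Hardt showed that deciding whether some classifier improves it is at least as hard as orienting a causal graph. Their theorem concerns Markovian models with a known skeleton in which every parent can be manipulated to raise the mean of its child. In such a model, one oracle call per edge recovers the graph. We give a shorter proof. Each call pads the features with a zero, lets individuals move along a single line, and charges no cost. The proof holds however ties among best responses are broken. It does without the duplicated variable, the penalty, and the bounded-support hypothesis of the published proof.

## 1 Introduction

People who are scored by a rule change their behavior to suit it. Students who are graded on attendance come to class more often. Whether they also learn more depends on whether attendance causes learning or only reflects it.

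Miller et al. (2019, Theorem 5.1) turn this observation into a reduction. Suppose an oracle reports whether some classifier leads individuals to improve their true label. Then, in a Markovian causal model with a known skeleton, and under a manipulability assumption, the oracle reveals the direction of every edge. To test an edge $V - W$, one makes $W$ the label and lets individuals manipulate $V$.

**The obstacle.** The helpful new value of $V$ may depend on its old value, but the classifier sees an individual only after she has moved. The 2019 proof overlooks this, and its query can return the wrong answer (Example 4.1). The published proof (Miller et al., 2020) avoids the problem and is the simplest complete proof we know. It adds a copy of $V$ to the causal model and assumes bounded support. From that bound it builds a penalty, and it shows that nobody pays the penalty. It then checks that manipulability survives conditioning on the copy, and that reading the copy keeps the classifier's target fixed as $V$ moves.

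**Moving along a line.** We append a zero to the features and let every action add the same amount $t$ to $V$ and to this zero. The last coordinate then displays the action, and subtraction recovers the starting point. All actions are free, so there is no penalty to analyze and no bound to assume. The new feature is constant, so it adds no edge and changes no conditional distribution.

The theorem, the plan of one call per edge, and the use of an indicator classifier are due to Miller et al. Our contribution is the simpler query, which shortens an already short argument to the few lines in Section 4.2. Like the published proof, ours chooses the action set and adds one feature.

## 2 Causal background

A *structural causal model* (Pearl, 2009) determines real variables $X=(X_1,\dots,X_n)$ from noise variables $U=(U_1,\dots,U_n)$ through equations $X_i=g_i(\mathbf{PA}_i,U_i)$. Its *causal graph* $G=(X,E)$ has an edge into $X_i$ from each variable in $\mathbf{PA}_i$. Forgetting directions gives the *skeleton*. All models here are *Markovian*: $G$ is acyclic and the $U_i$ are independent. Functions are measurable and labels are integrable.

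The *intervention* $V:=v$ replaces the equation for $V$ by the constant $v$. We write $W_{V:=v}(\{Z=z\})$ for the resulting value of $W$ when the noise is drawn conditionally on $Z=z$ in the original model.

Evaluating the equations in topological order shows two things for each value of the noise. Intervening on variables other than $W$ and its ancestors leaves $W$ unchanged. Setting a variable to the value it already has changes nothing.

## 3 A Model of Adaptation and Improvement

We use the model of Miller et al. (2019). A structural causal model generates features $Z\in\mathbf{R}^d$ and a label $Y$. Individuals have a set of actions $\mathcal A\subseteq\mathbf{R}^d$, and action $a$ moves features $z$ to $z+a$ at cost $c(a;z)\ge 0$.

**Definition 3.1** (Best response). Facing a classifier $f:\mathbf{R}^d\to\{0,1\}$, an individual with features $z$ moves to $\Delta(z)=z+a^*$, where
$$a^*\in\arg\max_{a\in\mathcal A}\; f(z+a)-c(a;z).$$
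Ties may be broken by any rule.

A move acts on the causal model as an intervention on the coordinates that it changes. We abbreviate this intervention by $Z:=\Delta(z)$.

**Definition 3.2** (Improvement). The classifier $f$ *incentivizes improvement* if
$$\mathbb E_Z\,\mathbb E\big[Y_{Z:=\Delta(z)}(\{Z=z\})\big]>\mathbb E[Y].$$

## 4 One constant feature is enough to orient an edge

### 4.1 The oracle

**Definition 4.1** (Good incentives). The oracle `GoodIncentives` receives the joint distribution of features and a label, together with a cost function on an action set. It answers `Yes` if some classifier incentivizes improvement, and `No` otherwise.

Improvement is evaluated in the causal model that generated the distribution. The reduction has the distribution of $X$ to pass to the oracle, but it does not know the structural equations.

### 4.2 A reduction from edge orientation to good incentives

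The following is Assumption 5.1 of Miller et al. (2019). Write $X_{-W}$ for the vector of all variables other than $W$.

**Assumption 4.1** (Manipulability). *For every edge $V\to W$ there is a real-valued function $h$ such that*
$$\mathbb E_{X_{-W}}\,\mathbb E\big[W_{V:=h(x)}(\{X_{-W}=x\})\big]>\mathbb E[W]. \tag{1}$$

The reduction does not know $h$, which may depend on every coordinate of $x$, including the coordinate $x_V$ that holds $V$.

**Theorem 4.1** (Miller et al., 2019). *Let $G=(X,E)$ be the graph of a Markovian model that satisfies Assumption 4.1. From the skeleton of $G$, all edges can be oriented with $|E|$ calls to* `GoodIncentives`.

*Proof.* Fix an edge $V - W$, and let $e$ be the unit vector in the $V$-coordinate of $X_{-W}$. Call the oracle with
$$\text{label } W,\qquad \text{features } (X_{-W},0),\qquad \text{actions } \{(te,t):t\in\mathbf R\},\qquad \text{cost } 0 .$$
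The last feature is a constant, and hence an isolated node. We show that the answer is `Yes` exactly when $V\to W$.

If $W\to V$, then by acyclicity $V$ is not an ancestor of $W$. No action changes $W$, so the answer is `No`.

If $V\to W$, take $h$ from (1) and let $f(x,t)=\mathbb I[x_V=h(x-te)]$. An individual at $(x,0)$ who takes the action $(te,t)$ scores
$$f(x+te,\,t)=\mathbb I[x_V+t=h(x)].$$
Her only best response therefore sets $V:=h(x)$. By (1), $f$ incentivizes improvement, so the answer is `Yes`. $\square$

The proof is complete. The remarks below concern its scope and are not needed for it.

**Other versions of the oracle.** We used only two facts about individuals: they choose from $\mathcal A$, and they take an action of utility $1$ when all others have utility $0$. So the tie-breaking rule is irrelevant.

The same proof also gives Theorem 4.1 of Miller et al. (2020), without its bounded-support hypothesis. In that version, individuals secure only a fraction $\varepsilon\in(0,1)$ of the optimal utility. Classifiers may be real-valued, with $0$ and $1$ among the permitted values, as that paper's proof also requires. The oracle returns an improving classifier or `Fail`, which we read as `Yes` or `No`.

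**Other action sets.** Suppose one insists that every vector be an action, and that classifiers be bounded in absolute value by some $B\ge1$. (In the binary case, $B=1$.) Then charge $3B$ for actions off the line. These have utility at most $-2B$. The optimal utility, and $\varepsilon$ times it, are at least $-B$, because the zero action is free. So nobody leaves the line, and the proof is unchanged.

If instead $V$ may be set only to certain values, allow only the actions that lead to those values. The action that sets $V:=h(x)$ is among them.

**The role of the constant.** If ties are resolved in the designer's favor, the constant can be dropped. With features $X_{-W}$ and free actions $te$, every action is a best response to $f\equiv1$, including the one that sets $V:=h(x)$. Under other tie-breaking rules, dropping the constant can give the wrong answer.

**Example 4.1.** We add one node to Example 5.1 of Miller et al. (2019). Let $V$ and $\xi$ be independent uniform signs, let $W:=\xi V$, and let $C:=W$. The graph is $V\to W\to C$, and all means are zero. Assumption 4.1 holds: setting $V:=VC$, computed from the original values, makes $W=\xi^2=1$, and setting $W:=1$ makes $C=1$.

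Now take label $W$ and features $(V,C)$, with free moves of $V$ and a prohibitive cost for moving $C$. This is the query in the 2019 proof. For any classifier $f$, the set of optimal new values of $V$ is $\arg\max_v f(v,C)$, which depends on $C$ alone. Break ties by fixing one element of each such set, so that the individual moves to some value $s(C)$. Since $\xi$ is independent of $C=\xi V$, her new label has mean $\mathbb E[\xi\,s(C)]=0$. The oracle therefore answers `No`, although $V\to W$.

## 5 Related Work

The closest work is the pair of proofs by Miller et al. (2019, 2020), and we know of no other proof of the theorem. The idea of giving the classifier access to the old value of $V$ belongs to the 2020 proof. Our padded coordinate carries the same information as their copy, since the old value is the new value minus $t$. The difference is that the action writes this information, so the causal model does not have to store it. The removal of bounded support comes from our choice of action set.

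Our other ingredients also have precedents. Actions that move several features at once appear in Kleinberg and Raghavan (2019) and Shavit et al. (2020). Rewarding exactly one observable action is the familiar forcing contract of principal-agent theory; see Laffont and Martimort (2002) for background.

Yan et al. (2023) recover a causal graph by deploying scoring rules and observing the responses, with no oracle. Góis et al. (2026) study how causal features affect robustness and the alignment of incentives. Podimata (2025) surveys the wider area.
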